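\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}
\usepackage[margin={1.4in,1.3in}]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Optimal Rates in Donsker Theorems for Occupation Measures of Smooth Periodic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

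\begin{abstract}
We consider a strictly elliptic, possibly non-reversible diffusion with smooth periodic coefficients in dimension $d\geq2$. Its time-$T$ empirical process is known to have a Gaussian limit uniformly over balls of the Besov space $B^s_{pq}$, $p\geq2$, when $s>d/2-1$. We determine how closely the process can be coupled with this limit. The smallest expected error has exact order $T^{1/2-s/(d-2)}$ if $s<d-2$, and order $T^{-1/2}$ up to logarithmic factors if $s\geq d-2$. The lower bounds hold for every such diffusion, and against Gaussian approximations with any mean and covariance. As an application, the expected Wasserstein-1 distance between the occupation measure and the invariant measure is found in dimensions $2$ and $3$, with an error of $T^{-1}$ times a power of $\log T$.
\end{abstract}

\section{Introduction}

Let $d\geq2$ and let $(X_t)_{t\geq0}$ solve
\begin{equation}\label{Eq: SDE}
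\ud X_t=b(X_t)\ud t+\sigma(X_t)\ud W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Throughout the paper, $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ are \emph{infinitely differentiable} and one-periodic, and $a=\frac12\sigma\sigma^\top$ is everywhere positive definite. We regard $X$ as a process on the torus $\Td$, where it has a unique invariant probability measure $\mu$. The \emph{occupation measure} and the \emph{empirical process} are
$$ \hat\mu_T(f)=\frac1T\int_0^Tf(X_t)\ud t,\qquad \G_T(f)=\sqrt T\big(\hat\mu_T(f)-\mu(f)\big). $$

For a fixed function $f$, asymptotic normality of $\G_T(f)$ is classical \cite{Bha}. Versions that are uniform over a class $\F$ were obtained for scalar diffusions in \cite{VZ}, and for reversible multi-dimensional diffusions in \cite{RS}. Using PDE methods from \cite{NR}, Deo \cite{Deo} proved that in the periodic model $\G_T$ converges in law in $\ell^\infty(\F)$ to a Gaussian process $\G$ if $\F$ is a ball of $B^s_{pq}(\Td)$ with $p\geq2$ and $s>d/2-1$. This is one derivative less than independent observations require, and Deo showed that the condition on $s$ cannot be relaxed.

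Here we ask how far the \emph{conclusion} of that theorem can be strengthened. We measure the distance of $\G_T$ from its limit by
\begin{equation}\label{Eq: error}
\Err_T(\F)=\inf E\sup_{f\in\F}|\G_T(f)-\G(f)|,
\end{equation}
where the infimum is over all couplings. For the Besov balls just described, Theorem \ref{Thm: main} shows that
$$ \Err_T(\F)\simeq T^{\frac12-\frac{s}{d-2}}\quad\text{if }s<d-2,\qquad \Err_T(\F)=T^{-\frac12}(\log T)^{O(1)}\quad\text{if }s\geq d-2. $$
Thus there is a second critical smoothness, at exactly twice the Donsker threshold. Below it the Berry--Esseen rate $T^{-1/2}$ is missed by a power of $T$. Above it no further power of $T$ can be gained.

For $n$ independent observations, the study of such couplings goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}. Multivariate versions are given in \cite{Rio} and, for Lipschitz functions, in \cite{CY}. The closest result to ours is in the recent preprint \cite{PB}, which identifies $n^{1/2-s/d}$ as the optimal rate over smooth classes for a range of $s$, with a lower bound that comes from the positivity of the empirical measure. For occupation measures, the length scale $T^{-1/(d-2)}$ is familiar from Wasserstein convergence rates \cite{WZ}. We know of no earlier upper or lower rate for \eqref{Eq: error} over these classes when $d\geq2$.

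Our lower bound shows that the occupation measure is skewed at every small scale down to $T^{-1/(d-2)}$, whatever the coefficients are. That skewness obstructs normal approximation is classical \cite{Ess}; the task is to quantify this uniformly in the scale. The matching upper bound takes more work. We cannot usefully couple the Dynkin martingale of \cite{Deo} in its own time, because its instantaneous covariance has rank at most $d$. Instead we reveal the path by successive midpoints, as in L\'evy's construction of Brownian motion. Each generation of midpoints contributes a sum of conditionally independent terms. To these sums we apply the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}, together with a covariance estimate that treats each frequency band separately and tolerates the strong dependence between neighbouring points of the path.

\section{Main Results}

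\subsection{Definitions \& Notation}

We write $|x-y|$ for the distance on $\Td$ and $B(z,r)$ for open balls. Let $(e_k)_{k\in\Zd}$ be the real trigonometric basis of $L^2(\Td)$, so that $\Delta e_k=-4\pi^2|k|^2e_k$. For $j\geq1$, let $\Pi_j$ be the orthogonal projection onto
$$ H_j=\mathrm{span}\{e_k:2^{j-1}\leq|k|_\infty<2^j\}. $$
It acts on distributions as well as on functions.

We denote by $\F^s_{pq}$ the set of $C^\infty$ functions in the unit ball of $B^s_{pq}(\Td)$; see \cite[Chapter 4]{GN} for these spaces. Restricting to smooth functions avoids any choice of representatives. For a distribution $\HH$ and a class $\F\subset C^\infty(\Td)$, put $\|\HH\|_\F=\sup_{f\in\F}|\HH(f)|$. The supremum can be taken over a fixed countable subclass. A random distribution $\HH$ is \emph{Gaussian} if $\HH(f)$ is normal, possibly degenerate, for each smooth $f$.

For a random variable $Z$ with values in $\R$ or in a Hilbert space, $\|Z\|_\nu=(E|Z|^\nu)^{1/\nu}$ for $1\leq\nu<\infty$. The Hilbert--Schmidt norm is $\|\cdot\|_{HS}$. The constants $c,C>0$, and those implied by $\lesssim$, $\simeq$ and $O(\cdot)$, may depend on $d,b,\sigma,s,p,q$. They never depend on $T$, on $x_0$, or on the scale or moment under consideration.

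\subsection{Periodic Diffusions; Transition Densities}

Let $L=\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i$ be the generator, $P_t$ the semigroup and $P_t(x,y)$ the transition density. The measure $\mu$ has a smooth positive density, also written $\mu$. We use the following standard bounds, in which $\partial^\alpha$ is any fixed derivative in $(x,y)$:
\begin{align}
|\partial^\alpha P_t(x,y)|&\lesssim t^{-(d+|\alpha|)/2}e^{-c|x-y|^2/t}, && 0<t\leq1,\label{Eq: upper kernel}\\
P_t(x,y)&\gtrsim t^{-d/2}e^{-C|x-y|^2/t}, && 0<t\leq1,\label{Eq: lower kernel}\\
|\partial^\alpha(P_t(x,y)-\mu(y))|&\lesssim e^{-ct},\qquad P_t(x,y)\gtrsim1, && t\geq1.\label{Eq: mixing}
\end{align}
The first two are the periodised estimates of \cite[Chapter 9]{Fri} and \cite{Aro}. The third follows from them by Doeblin's argument and the semigroup property.

For smooth $f$, let $\bar f=f-\mu(f)$ and $L^{-1}[\bar f]=-\int_0^\infty P_t\bar f\ud t$. Put $\Gamma(u,v)=\langle\sigma^\top\nabla u,\sigma^\top\nabla v\rangle$. The limit process $\G$ of \cite{Deo} is centred Gaussian with
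$$ E\,\G(f)\G(g)=\mu\big(\Gamma(L^{-1}[\bar f],L^{-1}[\bar g])\big). $$
By \eqref{Eq: upper kernel} and \eqref{Eq: mixing}, $\|\Delta^2(P_t(x,\cdot)-\mu)\|_{L^1}\lesssim t^{-2}$ for all $t>0$. Hence $|P_t\bar e_k|\lesssim\min\{1,(|k|^2t)^{-2}\}$, and
\begin{equation}\label{Eq: u_k}
u_k:=L^{-1}[\bar e_k]\quad\text{satisfies}\quad\|u_k\|_\infty\lesssim|k|^{-2},\qquad k\neq0.
\end{equation}
By the Markov property, for any starting point and any $t>0$,
\begin{equation}\label{Eq: second moment}
E\Big(\int_0^t\bar e_k(X_{t'})\ud t'\Big)^2=2E\int_0^t\big(\bar e_k\,(P_{t-t'}u_k-u_k)\big)(X_{t'})\ud t'\lesssim t|k|^{-2}.
\end{equation}
Also $E\,\G(e_k)^2=-2\mu(\bar e_ku_k)\lesssim|k|^{-2}$. We may therefore realise $\G$ as a random distribution, and
\begin{equation}\label{Eq: block size}
E\|\Pi_j\G_T\|_{L^2}^2+E\|\Pi_j\G\|^2_{L^2}\lesssim2^{j(d-2)}.
\end{equation}
Both $\G_T$ and $\G$ vanish on constants.

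\subsection{Rates of Gaussian Approximation for $\hat\mu_T$}

\begin{theorem}\label{Thm: main}
Let $d\geq2$, and let $b,\sigma$ be smooth and periodic with $\sigma\sigma^\top$ positive definite. Let $2\leq p\leq\infty$, $1\leq q\leq\infty$ and $s>d/2-1$. The following hold for all sufficiently large $T$.
\begin{enumerate}[(i)]
\item If $s<d-2$, then $\Err_T(\F^s_{pq})\simeq T^{\frac12-\frac s{d-2}}$.
\item If $s=d-2$, then $T^{-1/2}(\log T)^{1-1/q}\lesssim\Err_T(\F^s_{pq})\lesssim T^{-1/2}(\log T)^{15}$.
\item If $s>d-2$, then $T^{-1/2}\lesssim\Err_T(\F^s_{pq})\lesssim T^{-1/2}(\log T)^{14}$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $d=2$ only case (iii) occurs, so every $s>0$ gives the rate $T^{-1/2}$ up to logarithms. When $d=3$, the H\"older ball of exponent $s\in(\frac12,1)$ has the exact rate $T^{1/2-s}$, and the Lipschitz class lies at the second critical smoothness.
\end{remark}

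The lower bounds cannot be avoided by correcting the mean or the covariance of the limit, and they need no restriction on $p$.

\begin{proposition}\label{Prop: lower}
Let $d,b,\sigma$ be as in Theorem \ref{Thm: main}, and let $s>0$ and $1\leq p,q\leq\infty$. For all sufficiently large $T$ and every Gaussian random distribution $\HH$, coupled with $X$ in any way,
$$ E\|\G_T-\HH\|_{\F^s_{pq}}\gtrsim\begin{cases}T^{\frac12-\frac s{d-2}},&s<d-2,\\ T^{-1/2}(\log T)^{1-1/q},&s=d-2,\\ T^{-1/2},&s>d-2.\end{cases} $$
\end{proposition}

The upper bounds all come from a single coupling. To state it, put
\begin{equation}\label{Eq: N_j}
N_j=T2^{-j(d-2)},\qquad\ell_j=1+\log N_j,\qquad J=\begin{cases}\lfloor(\log_2T)/(d-2)\rfloor,&d\geq3,\\ \lfloor(\log T)^2\rfloor,&d=2.\end{cases}
\end{equation}
For $j\leq J$ we have $N_j\geq1$, and if $d\geq3$ then $\ell_j\simeq J+1-j$.

\begin{proposition}\label{Prop: coupling}
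Let $d,b,\sigma$ be as in Theorem \ref{Thm: main}. For each sufficiently large $T$ there is a coupling of $X$ and $\G$ such that
$$ \big(E\|\Pi_j(\G_T-\G)\|_{L^2}^2\big)^{1/2}\lesssim T^{-1/2}\,2^{j(d-2)}\,\ell_j^{14},\qquad1\leq j\leq J. $$
\end{proposition}

This improves on the bound given by \eqref{Eq: block size} by the factor $N_j^{-1/2}\ell_j^{14}$. Thus $N_j$ acts as the sample size at scale $2^{-j}$. For $d\geq3$ one may think of it as the number of separate visits to a ball of that radius.

As an application we obtain a rate in the Wasserstein limit theorem of \cite[Theorem 2]{Deo}.

\begin{theorem}\label{Thm: Wasserstein}
Let $d\in\{2,3\}$, let $b,\sigma$ be as in Theorem \ref{Thm: main}, and let $\F$ be the class of smooth $1$-Lipschitz functions on $\Td$. For all sufficiently large $T$,
$$ T^{-1/2}\lesssim\Err_T(\F)\lesssim T^{-1/2}(\log T)^{15}. $$
Consequently the laws of $\sqrt T\,W_1(\hat\mu_T,\mu)$ and $\|\G\|_\F$ are within $O(T^{-1/2}(\log T)^{15})$ in the Wasserstein-1 distance on $\R$, and
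$$ E\,W_1(\hat\mu_T,\mu)=T^{-1/2}E\|\G\|_\F+O\big(T^{-1}(\log T)^{15}\big). $$
\end{theorem}
\begin{proof}
Up to additive constants, $c\F^2_{\infty\infty}\subset\F\subset C\F^1_{\infty\infty}$. Since $1>d/2-1$ and $1\geq d-2$, the first claim follows from Theorem \ref{Thm: main}. Kantorovich--Rubinstein duality and mollification give $\sqrt T\,W_1(\hat\mu_T,\mu)=\|\G_T\|_\F$, and the triangle inequality gives the rest.
\end{proof}

\subsection{Discussion}

Theorem \ref{Thm: main} gives the correct power of $T$ for every $s>d/2-1$, but the exact order only for $s<d-2$. We have not tried to minimise the exponents $14$ and $15$. Part (ii) shows that some logarithm is necessary at $s=d-2$ if $q>1$; we do not know whether one is needed in part (iii). For $p<2$ we prove only the lower bounds.

The lower bounds concern the process as a whole, and the law of a particular functional such as $\|\G_T\|_\F$ may converge faster. The coupling is built for each $T$ separately. Finally, \cite{Deo} assumes only $b\in C^{1+\beta}$ and $\sigma\in C^2$. We use further derivatives in the test functions of Section \ref{Sec: lower} and in the bounds on the transition density.

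\section{Proof of Theorem \ref{Thm: main}}

We prove the two propositions and then combine them. The lemmas stated along the way are proved in Section \ref{Sec: additional}.

\subsection{The Lower Bound}\label{Sec: lower}

Fix a smooth function $\varphi\geq0$ on $\R^d$, not identically zero, with compact support in the open unit ball. For $z\in\Td$ and $r<1/4$, let $v_{r,z}=\varphi((\cdot-z)/r)$, viewed as a function on $\Td$. Put $\Lambda=1$ if $d\geq3$ and $\Lambda=\log(1/r)$ if $d=2$.

\begin{lemma}\label{Lemma: skew}
There are constants $r_0,c_0>0$ and $C_0\geq1$ with the following property. If $r\leq r_0$, $x_0\notin B(z,r)$ and $Tr^{d-2}\geq C_0\Lambda^4$, then every normal random variable $Z$, coupled with $X$ in any way, satisfies
$$ E\Big|\int_0^TLv_{r,z}(X_t)\ud t-Z\Big|\geq c_0\Lambda^{-4}. $$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{Prop: lower}]
Fix $j_0$ with $2^{-j_0}\leq\min\{r_0,1/8\}$. If $d\geq3$, let $j_1$ be the largest $j$ with $N_j\geq C_0$, so that $2^{j_1}\simeq T^{1/(d-2)}$. If $d=2$, let $j_1=j_0$. For large $T$, Lemma \ref{Lemma: skew} applies with $r=2^{-j}$ and $\Lambda\simeq1$ whenever $j_0\leq j\leq j_1$.

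For each such $j$, choose at least $c2^{jd}$ disjoint balls $B(z,2^{-j})$ not containing $x_0$, and put $\psi_{j,z}=4^{-j}Lv_{2^{-j},z}$. Since $\mu(\psi_{j,z})=0$, the lemma shows that
\begin{equation}\label{Eq: V_j}
V_j:=\sum_z|(\G_T-\HH)(\psi_{j,z})|\quad\text{satisfies}\quad EV_j\gtrsim T^{-1/2}2^{j(d-2)}.
\end{equation}

For any choice of signs, $f_j=\sum_z\pm\psi_{j,z}$ obeys $\|\partial^\alpha f_j\|_\infty\lesssim2^{j|\alpha|}$ for each fixed $\alpha$. Given an integer $m>s$, the $i$th (smooth) Littlewood--Paley block of $f_j$ therefore has supremum norm $O(\min\{1,2^{-m(i-j)}\})$. Since $0<s<m$, Young's inequality for sequences gives
$$ \Big\|\sum_{j=j_0}^{j_1}\lambda_j2^{-js}f_j\Big\|_{B^s_{pq}}\lesssim\Big\|\sum_{j=j_0}^{j_1}\lambda_j2^{-js}f_j\Big\|_{B^s_{\infty q}}\lesssim\|\lambda\|_{\ell^q}. $$
Let $\lambda_j\geq0$ with $\|\lambda\|_{\ell^q}=1$. Maximising over the signs, we obtain $\|\G_T-\HH\|_{\F^s_{pq}}\gtrsim\sum_j\lambda_j2^{-js}V_j$, and so
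$$ E\|\G_T-\HH\|_{\F^s_{pq}}\gtrsim T^{-1/2}\sum_{j=j_0}^{j_1}\lambda_j2^{j(d-2-s)}. $$
Take $\lambda$ concentrated at $j_1$ if $s<d-2$, constant if $s=d-2$, and concentrated at $j_0$ if $s>d-2$.
\end{proof}

\subsection{Construction of the Coupling}\label{Sec: coupling}

We first state a normal approximation in an abstract setting. Let $H=H_1\oplus\dots\oplus H_J$ be an orthogonal decomposition of a finite-dimensional Hilbert space, with norm $|\cdot|$ and projections $\Pi_j$, and let $m_j=\dim(H_1\oplus\dots\oplus H_j)$. Let $Y=(Y_1,\dots,Y_n)$ consist of random elements of a Polish space with a common law $\pi$. They need not be independent. Write $\pi_n=n^{-1}\sum_i\delta_{Y_i}$.

Call a finite family $(g_l)$ in $L^2(\pi)$ \emph{$m$-admissible} if
$$ \sum_l\pi(g_l^2)\leq m\qquad\text{and}\qquad\sum_l\pi(fg_l)^2\leq\pi(f^2)\quad\text{for all }f\in L^2(\pi). $$
This property is preserved under conditional expectation. The dependence in $Y$ will enter only through numbers $\varepsilon_j\geq m_j/n$ such that
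\begin{equation}\label{Eq: V}
\sum_l\Var\big(\pi_n(g_l)\big)\leq\varepsilon_j\quad\text{for every $m_j$-admissible family }(g_l),\qquad1\leq j\leq J.
\end{equation}
Given such numbers, define
\begin{equation}\label{Eq: gamma}
K_j=2(J+1-j),\qquad\gamma_j=\sum_{i\leq j}K_i\sqrt{\varepsilon_i}.
\end{equation}
Note that $\sum_jK_j^{-2}\leq1/2$.

\begin{lemma}\label{Lemma: CLT}
Assume \eqref{Eq: V}. Let $\xi_1,\dots,\xi_n$ be bounded $H$-valued random variables which, given $Y$, are independent and centred, with laws $\kappa(Y_i,\cdot)$ for a single kernel $\kappa$. Suppose that $\|\Pi_j\xi_1\|_\nu\leq\nu^2\beta_j$ for all $j$ and all $\nu\geq2$, where $\beta_j>0$. Then there is a centred Gaussian vector $G$, \emph{independent of $Y$} and with the covariance of $\xi_1$, such that
$$ \Big\|\frac1{\sqrt n}\sum_{i=1}^n\xi_i-G\Big\|_2\leq C\sum_{j=1}^JK_j\beta_j\,\nu_j^4\,\gamma_j^{1-1/\nu_j}\qquad\text{for all }\nu_1,\dots,\nu_J\geq1. $$
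The constant $C$ is universal. One may take $G$ to be a measurable function of $Y$, $\sum_i\xi_i$ and an independent uniform variable.
\end{lemma}

The next two lemmas verify the hypotheses for the diffusion. In both, $X$ is stationary.

\begin{lemma}\label{Lemma: variance}
Let $h>0$ and $Y_i=(X_{(i-1)h},X_{ih})$. For $m\geq1$, every $m$-admissible family satisfies
$$ \sum_l\Var\big(\pi_n(g_l)\big)\lesssim\frac mn+\frac1{nh}\times\begin{cases}m^{1-2/d},&d\geq3,\\ \log(2m),&d=2.\end{cases} $$
\end{lemma}

\begin{lemma}\label{Lemma: bridge}
For all $h>0$, $k\neq0$ and $\nu\geq2$,
$$ \Big\|E\Big[\int_0^h\bar e_k(X_t)\ud t\,\Big|\,X_0,X_h\Big]\Big\|_\nu\lesssim\nu^2\min\{h,|k|^{-2}\}. $$
\end{lemma}

At high frequencies Lemma \ref{Lemma: bridge} is much stronger than the bound $\sqrt h/|k|$ which \eqref{Eq: second moment} gives for the unconditioned integral. This gain is the reason for using midpoints.

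\begin{proof}[Proof of Proposition \ref{Prop: coupling}]
Until Step 5 we take $X_0\sim\mu$. Let $H_j$ be the trigonometric blocks, let $J$ be as in \eqref{Eq: N_j}, and give $H=H_1\oplus\dots\oplus H_J$ the norm
$$ |x|^2=\sum_{j\leq J}\omega_j^2\|\Pi_jx\|_{L^2}^2,\qquad\omega_j=2^{-j(d-2)}\ell_j^{-14}. $$
Let $S(t,t')\in H$ have Fourier coefficients $\int_t^{t'}\bar e_k(X_u)\ud u$, and put $S=S(0,T)=\sqrt T\sum_{j\leq J}\Pi_j\G_T$. Our aim is to construct $\G$, independent of $X_0$, such that
\begin{equation}\label{Eq: goal}
\Big\|S-\sqrt T\sum_{j\leq J}\Pi_j\G\Big\|_2\lesssim1.
\end{equation}

\emph{Step 1: midpoint decomposition.} For $n\in\{1,2,4,\dots\}$, put $h=T/n$ and $\Sk_n=\sigma(X_{ih}:0\leq i\leq n)$. By path continuity and martingale convergence,
$$ S=E[S|\Sk_1]+\sum_nD_n\quad\text{in mean square},\qquad D_n=E[S|\Sk_{2n}]-E[S|\Sk_n]. $$
Write $I(t,t')=E[S(t,t')|X_t,X_{t'}]$. The Markov property gives $D_n=\sum_{i\leq n}\xi_i$, where
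$$ \xi_i=I\big((i-1)h,(i-\tfrac12)h\big)+I\big((i-\tfrac12)h,ih\big)-I\big((i-1)h,ih\big). $$
Let $Y_i=(X_{(i-1)h},X_{ih})$, so that $\sigma(Y)=\Sk_n$. Given $Y$, the midpoints $X_{(i-1/2)h}$ are independent, and the law of the $i$th is a fixed function of $Y_i$. The $\xi_i$ are bounded and conditionally centred. By Lemma \ref{Lemma: bridge} and Minkowski's inequality, they satisfy the hypotheses of Lemma \ref{Lemma: CLT} with
$$ \beta_j=C\omega_j2^{jd/2}\min\{h,4^{-j}\}. $$

\emph{Step 2: one generation.} We have $m_j\simeq2^{jd}$ and $K_j\lesssim\ell_j^2$. If $d=2$, we also have $J\leq\ell_j^2$. By Lemma \ref{Lemma: variance}, \eqref{Eq: V} holds with $\varepsilon_j=C\ell_j^2(1+4^jh)/N_j$, where $C\geq1$. It follows that
$$ N_j^{-1/2}\leq\gamma_j\lesssim(1+4^jh)^{1/2}\sum_{i\leq j}\ell_i^3N_i^{-1/2}\lesssim\ell_j^5\Big(\frac{1+4^jh}{N_j}\Big)^{1/2}. $$
Indeed, the sum is comparable to its last term if $d\geq3$, and consists of at most $J$ equal terms if $d=2$. Choose $\nu_j=1$ if $\gamma_j>1$, and $\nu_j=\ell_j$ otherwise. Since $N_j^{1/\ell_j}\leq e$, we get $\nu_j^4\gamma_j^{1-1/\nu_j}\lesssim\ell_j^4\min\{1,\gamma_j\}$.

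Put $y_j=4^jh$, so that $\sqrt n=2^{jd/2}(N_j/y_j)^{1/2}$ and
$$ \sqrt n\,\beta_j=C\ell_j^{-14}(N_j/y_j)^{1/2}\min\{y_j,1\}. $$
Lemma \ref{Lemma: CLT} now provides a centred Gaussian vector $G_n$, independent of $\Sk_n$ and with the covariance of $D_n$, such that
\begin{align}
\|D_n-G_n\|_2&\lesssim\sum_{j\leq J}\ell_j^{11}\sqrt n\,\beta_j\min\Big\{1,\Big(\frac{1+y_j}{N_j}\Big)^{1/2}\Big\}\notag\\
&\lesssim\sum_{j\leq J}\ell_j^{-3}\min\Big\{y_j^{1/2},\,1,\,(N_j/y_j)^{1/2}\Big\}.\label{Eq: generation}
\end{align}

\emph{Step 3: summing the generations.} Realise $G_n$ as a function of $\Sk_{2n}$-measurable variables and a uniform variable $U_n$, where the $U_n$ are independent of each other and of the diffusion. Then $G_n$ is independent of $\Sk_n\vee\sigma(U_{n'}:n'<n)$, and all earlier $G_{n'}$ are measurable with respect to this $\sigma$-algebra. Hence $\Sk_1,G_1,G_2,G_4,\dots$ are independent. The $D_n$ are orthogonal, so $G=\sum_nG_n$ converges. It is centred Gaussian, is independent of $X_0$, and has the covariance of $S'=S-E[S|\Sk_1]$.

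For fixed $j$, the number $y_j$ runs through a geometric sequence as $n$ varies. The minimum in \eqref{Eq: generation} therefore has sum $O(1+\log N_j)=O(\ell_j)$ over $n$. Consequently
$$ \|S'-G\|_2\lesssim\sum_{j\leq J}\ell_j^{-2}\lesssim1. $$

\emph{Step 4: correcting the covariance.} Let $M\in H$ have Fourier coefficients $-\int_0^T\nabla u_k(X_t)^\top\sigma(X_t)\ud W_t$. By stationarity, $M$ has the same covariance as $\sqrt T\sum_{j\leq J}\Pi_j\G$. By It\^o's formula, $S-M$ has coefficients $u_k(X_T)-u_k(X_0)$. So \eqref{Eq: u_k} and Lemma \ref{Lemma: bridge}, the latter with $h=T$, give
$$ \|S-M\|_2+\|S-S'\|_2\lesssim\sum_{j\leq J}\omega_j2^{jd/2}4^{-j}\lesssim1. $$
Using independent randomness, extend $G$ to a centred Gaussian pair $(G,G')$ with the joint covariance of $(S',M)$. Then $\|G-G'\|_2=\|S'-M\|_2\lesssim1$. With further independent randomness, extend $T^{-1/2}G'$ to a copy of $\G$ by sampling the higher frequencies from their conditional law. This $\G$ is independent of $X_0$ and satisfies \eqref{Eq: goal}. By the definition of $\omega_j$, the proposition holds for the stationary process.

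\emph{Step 5: the starting point.} Reweight this coupling by the bounded density $P_1(x_0,X_0)/\mu(X_0)$. The law of $\G$ is unchanged, because $\G$ is independent of $X_0$, and \eqref{Eq: goal} persists with a larger constant. The path now has the law of $(X_{1+t})_{t\geq0}$ for the solution of \eqref{Eq: SDE}. Attach the initial segment according to its conditional law. For the resulting path, we have approximated $S(1,T+1)$ instead of $S(0,T)$. The difference is $S(T,T+1)-S(0,1)$. By \eqref{Eq: second moment}, the $L^2(\Td)$-norm of its $j$th block has root mean square $O(2^{j(d-2)/2})$, which is $O(\omega_j^{-1})$. This completes the proof.
\end{proof}

\subsection{Conclusion of the Proof}

The lower bounds in Theorem \ref{Thm: main} are the case $\HH=\G$ of Proposition \ref{Prop: lower}. For the upper bounds, $p\geq2$ implies $B^s_{pq}\subset B^s_{2\infty}$, so $\|\Pi_jf\|_{L^2}\lesssim2^{-js}$ for $f\in\F^s_{pq}$. Use Proposition \ref{Prop: coupling} for $j\leq J$ and \eqref{Eq: block size} for $j>J$. Since $s>d/2-1$, this gives
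$$ E\|\G_T-\G\|_{\F^s_{pq}}\lesssim T^{-1/2}\sum_{j\leq J}2^{j(d-2-s)}\ell_j^{14}+2^{J(d/2-1-s)}. $$
If $s<d-2$, then $d\geq3$, $\ell_j\simeq J+1-j$ and $2^J\simeq T^{1/(d-2)}$. Both terms are then of order $T^{1/2-s/(d-2)}$. If $s\geq d-2$, the second term is $O(T^{-1/2})$, also when $d=2$. The sum is $O((\log T)^{15})$ for $s=d-2$, in which case $d\geq3$, and it is $O((\log T)^{14})$ for $s>d-2$.\qed

\section{Additional Proofs}\label{Sec: additional}

\begin{proof}[Proof of Lemma \ref{Lemma: skew}]
Write $v=v_{r,z}$, $N=Tr^{d-2}\geq1$ and $\varsigma=\Lambda\sqrt N\geq1$. Let $g=\Gamma(v,v)$ and $w=-L^{-1}[\bar g]$, and define
$$ M=\int_0^T\nabla v(X_t)^\top\sigma(X_t)\ud W_t,\qquad M'=\int_0^T\nabla w(X_t)^\top\sigma(X_t)\ud W_t. $$
We write $\langle M\rangle$ and $\langle M'\rangle$ for the quadratic variations at time $T$. Since $v(x_0)=0$, It\^o's formula gives
\begin{equation}\label{Eq: Ito}
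\int_0^TLv(X_t)\ud t=v(X_T)-M,\qquad R:=\langle M\rangle-T\mu(g)=M'+w(x_0)-w(X_T).
\end{equation}

\emph{Exponential moments.} Suppose that $|f|\lesssim r^{-2}$ and $\|f\|_{L^1}\lesssim Ar^{d-2}$, where $A\geq1$. Splitting the integral at $t=r^2$ and $t=1$, and using \eqref{Eq: upper kernel} and \eqref{Eq: mixing}, we find
\begin{equation}\label{Eq: potential}
\int_0^\infty\|P_t\bar f\|_\infty\ud t\lesssim1+Ar^{d-2}\Big(\int_{r^2}^1t^{-d/2}\ud t+1\Big)\lesssim A\Lambda.
\end{equation}
Since $0\leq g\lesssim r^{-2}\ind_{B(z,r)}$, this gives $|w|\lesssim\Lambda$. The gradient bounds in \eqref{Eq: upper kernel} and \eqref{Eq: mixing} give
$$ |\nabla w(x)|\lesssim\int g(y)|x-y|^{1-d}\ud y\lesssim r^{d-2}(r+|x-z|)^{1-d}. $$
So \eqref{Eq: potential} applies to $\Gamma(v,v)$ and $\Gamma(v,w)$ with $A=1$, and to $\Gamma(w,w)$ with $A=\Lambda$. In particular,
$$ \sup_xE_x\big(\langle M\rangle+\langle M'\rangle\big)\lesssim\Lambda N+\Lambda^2\lesssim\varsigma^2. $$
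Khas'minskii's lemma \cite{Kha} states that if $f\geq0$ and $\sup_xE_x\int_0^Tf(X_t)\ud t\leq\frac12$, then $\sup_xE_x\exp\int_0^Tf(X_t)\ud t\leq2$. We combine it with the inequality $Ee^{\lambda M}\leq(Ee^{2\lambda^2\langle M\rangle})^{1/2}$ for real $\lambda$, and its analogue for $M'$, to obtain
\begin{equation}\label{Eq: exp moments}
Ee^{c|M|/\varsigma}+Ee^{c|R|/\varsigma}\leq C.
\end{equation}

\emph{Correlation of $M$ and $R$.} By \eqref{Eq: Ito}--\eqref{Eq: exp moments},
$$ E[MR]=E\int_0^T\Gamma(v,w)(X_t)\ud t-E[Mw(X_T)]=T\mu(\Gamma(v,w))+O(\Lambda\varsigma). $$
We have $\mathrm{div}(\mu a\nabla w)=\mu Lw+O(|\nabla w|)$ and $Lw=-\bar g$. Integration by parts therefore yields
$$ \mu(\Gamma(v,w))=-2\int v\,\mathrm{div}(\mu a\nabla w)\ud x=2\mu(vg)-2\mu(v)\mu(g)+O(r^{d-1}). $$
By ellipticity, $\mu(vg)\gtrsim r^{d-2}\int\varphi|\nabla\varphi|^2$, and this integral is positive. On the other hand $\mu(v)\mu(g)\lesssim r^{2d-2}$. If $r_0$ is small and $C_0$ is large, it follows that
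$$ E[MR]\geq2c_1N-C\Lambda^2\sqrt N\geq c_1N $$
for a constant $c_1>0$.

\emph{Asymmetry of $M$.} For $\lambda>0$, the variable $\exp(\mathrm i\lambda M+\lambda^2\langle M\rangle/2)$ is the terminal value of a bounded martingale started at $1$. Taking imaginary parts gives $E[\sin(\lambda M)e^{\lambda^2R/2}]=0$. Now $|(e^y-1)\sin x-xy|\leq|x|y^2e^{|y|}+|x|^3|y|$ for real $x,y$. By \eqref{Eq: exp moments}, if $\lambda\varsigma$ is at most a small constant, then
$$ -E\sin(\lambda M)=E\big[(e^{\lambda^2R/2}-1)\sin(\lambda M)\big]\geq\tfrac12c_1\lambda^3N-C\lambda^5\varsigma^4. $$
Choose $\lambda^2=c_2/(\Lambda^4N)$ with $c_2$ small. Then $\lambda^2\varsigma^2\leq c_2$ and $\lambda^2\varsigma^4=c_2N$, so $|E\sin(\lambda M)|\geq c_1\lambda^3N/4$.

If $Z$ is normal, then $E\sin(\lambda(EZ-Z))=0$. Also $|EZ|\leq E|M+Z|$, because $EM=0$. As the sine is $1$-Lipschitz,
$$ 2E|M+Z|\geq E|M-(EZ-Z)|\geq\lambda^{-1}|E\sin(\lambda M)|\geq\tfrac14c_1c_2\Lambda^{-4}. $$
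Finally $T\geq1$, so $Ev(X_T)\lesssim r^d$. This is negligible compared with $\Lambda^{-4}$ once $r_0$ is small, and the lemma follows from \eqref{Eq: Ito}.
\end{proof}

\begin{remark}
The lower bound in Theorem \ref{Thm: main}(i) is not due to rare events. At the scale $r=2^{-j_1}$ we have $N\simeq1$, so $\int_0^TLv(X_t)\ud t$ and $\sqrt T\,\G(Lv)$ have bounded second moments. Taking $\HH=\G$ in \eqref{Eq: V_j}, we get $\|V_{j_1}\|_2\lesssim EV_{j_1}$. By the Paley--Zygmund inequality, every coupling has error at least $cT^{1/2-s/(d-2)}$ with probability at least $c$.
\end{remark}

The proof of Lemma \ref{Lemma: CLT} needs an estimate for empirical covariances. We use matrix notation with respect to an orthonormal basis of $H$ adapted to the blocks $H_j$. For positive semi-definite $Q$ and $\Sigma$, let $\rho(Q,\Sigma)$ be the Wasserstein-2 distance between $N(0,Q)$ and $N(0,\Sigma)$, also called the Bures distance. By \cite{BJL},
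\begin{equation}\label{Eq: Bures}
\rho(Q,\Sigma)=\min_{O\text{ orthogonal}}\|Q^{1/2}-\Sigma^{1/2}O\|_{HS}.
\end{equation}
We use three further properties.
\begin{enumerate}[(a)]
\item $\rho(E\,UU^\top,E\,VV^\top)\leq\|U-V\|_2$ for random vectors $U,V$ on any probability space.
\item $\rho(Q+Q_0,\Sigma+Q_0)\leq\rho(Q,\Sigma)$ for positive semi-definite $Q_0$.
\item If $\chi\geq0$ and $\tr(A(Q-\Sigma))\leq\chi\,\tr(A\Sigma A)^{1/2}$ for all symmetric $A$, then $\rho(Q,\Sigma)\leq\chi$.
\end{enumerate}
For (a), take a centred Gaussian pair with the second moments of $(U,V)$. For (b), add an independent Gaussian vector to an optimal coupling. Property (c) is a form of the comparison between the Bures distance and the Bures $\chi^2$-divergence used in quantum information theory. To prove it, note that its hypothesis persists if a positive multiple of the identity is added to both matrices, so by continuity we may assume that they are invertible. Define $A$ by
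$$ \mathrm{Id}+A=\Sigma^{-1/2}(\Sigma^{1/2}Q\Sigma^{1/2})^{1/2}\Sigma^{-1/2}. $$
This matrix is positive definite, and $Q=(\mathrm{Id}+A)\Sigma(\mathrm{Id}+A)$. Hence
$$ \rho(Q,\Sigma)^2\leq\tr(A\Sigma A)\leq\tr\big(\Sigma A(2\,\mathrm{Id}+A)A\big)=\tr(A(Q-\Sigma))\leq\chi\,\tr(A\Sigma A)^{1/2}, $$
which gives (c).

\begin{lemma}\label{Lemma: Bures}
Assume \eqref{Eq: V}. Let $\theta$ be a measurable $H$-valued function with $|\Pi_j\theta|\leq\beta_j$ for all $j$ and $\pi(\theta\neq0)\leq\delta$, where $\beta_j,\delta>0$. Then
$$ \big\|\rho\big(\pi_n(\theta\theta^\top),\pi(\theta\theta^\top)\big)\big\|_2\leq2\sum_{t=0}^\infty\sum_{j\leq J}\beta_j\min\big\{\gamma_j,(2^{-t}\delta)^{1/2}\big\}. $$
\end{lemma}

\begin{proof}
Let $F(\delta)$ be the supremum of the left-hand side over all such $\theta$. Property (a), applied under $\pi_n$ and under $\pi$, gives $F(\delta)\leq2\sqrt\delta\sum_j\beta_j$, which tends to zero with $\delta$. It therefore suffices to show that
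\begin{equation}\label{Eq: recursion}
F(\delta)\leq2\sum_{j\leq J}\beta_j\min\{\gamma_j,\sqrt\delta\}+F(\delta/2).
\end{equation}
The $\gamma_j$ increase with $j$. Let $j_*$ be the number of indices with $\gamma_j\leq\sqrt\delta$, and put $\vartheta=\sum_{j\leq j_*}\Pi_j\theta$. By (a), replacing $\theta$ with $\vartheta$ in both matrices costs at most $2\sqrt\delta\sum_{j>j_*}\beta_j$. It remains to compare $Q=\pi_n(\vartheta\vartheta^\top)$ with $\Sigma=\pi(\vartheta\vartheta^\top)$.

For $0\leq j\leq j_*$, let $\mathcal V_j\subset L^2(\pi)$ be spanned by the coordinates of $\Pi_1\theta,\dots,\Pi_j\theta$, so that $\dim\mathcal V_j\leq m_j$. Let $\vartheta_j$ be obtained by projecting each coordinate of $\vartheta$ orthogonally onto $\mathcal V_j$. Thus $\vartheta_0=0$ and $\vartheta_{j_*}=\vartheta$. Put
$$ \zeta_j=\vartheta_j-\vartheta_{j-1},\qquad B_j=\sum_{j\leq i\leq j_*}\beta_i. $$
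The coordinates of $\vartheta$ in the first $j-1$ blocks already lie in $\mathcal V_{j-1}$, so $\pi(|\zeta_j|^2)\leq\delta B_j^2$. By Chebyshev's inequality, the set
$$ \Omega=\{|\zeta_j|\leq K_jB_j\text{ for all }j\leq j_*\} $$
satisfies $\pi(\Omega^c)\leq\delta\sum_jK_j^{-2}\leq\delta/2$. Define
$$ \tilde Q=\pi_n(\ind_\Omega\vartheta\vartheta^\top)+\pi(\ind_{\Omega^c}\vartheta\vartheta^\top). $$
By (b), and the definition of $F$ applied to $\ind_{\Omega^c}\vartheta$, we have $\|\rho(Q,\tilde Q)\|_2\leq F(\delta/2)$.

We bound $\rho(\tilde Q,\Sigma)$ using (c). For symmetric $A$,
$$ \langle\vartheta,A\vartheta\rangle=\sum_{j\leq j_*}\langle\zeta_j,A(\vartheta_j+\vartheta_{j-1})\rangle. $$
Let $(\eta_{jl})_l$ be an orthonormal basis of $\mathcal V_j$, and write $A(\vartheta_j+\vartheta_{j-1})=\sum_lc_{jl}\eta_{jl}$ with $c_{jl}\in H$. Coordinatewise projection commutes with the constant matrix $A$, so
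$$ \sum_l|c_{jl}|^2\leq4\pi(|A\vartheta|^2)=4\tr(A\Sigma A). $$
The Cauchy--Schwarz inequality now gives, simultaneously for all $A$,
$$ \tr(A(\tilde Q-\Sigma))=(\pi_n-\pi)\big(\ind_\Omega\langle\vartheta,A\vartheta\rangle\big)\leq2\tr(A\Sigma A)^{1/2}\sum_{j\leq j_*}\chi_j, $$
where $\chi_j^2=\sum_l|(\pi_n-\pi)(\ind_\Omega\zeta_j\eta_{jl})|^2$.

Fix $j$, and let $(\phi_k)$ be the coordinates of $\ind_\Omega\zeta_j/(K_jB_j)$. Then $\sum_k\phi_k^2\leq1$ pointwise. The family $(\phi_k\eta_{jl})_{k,l}$ is $m_j$-admissible, because
$$ \sum_{k,l}\pi(\phi_k^2\eta_{jl}^2)\leq m_j,\qquad\sum_{k,l}\pi(f\phi_k\eta_{jl})^2\leq\sum_k\pi(f^2\phi_k^2)\leq\pi(f^2). $$
So \eqref{Eq: V} gives $\|\chi_j\|_2\leq K_jB_j\sqrt{\varepsilon_j}$. By (c),
$$ \|\rho(\tilde Q,\Sigma)\|_2\leq2\sum_{j\leq j_*}K_jB_j\sqrt{\varepsilon_j}=2\sum_{j\leq j_*}\beta_j\gamma_j. $$
Adding the three contributions proves \eqref{Eq: recursion}.
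\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: CLT}]
We follow the scheme of \cite[Section 2.1]{EMZ}, with a different embedding and with Lemma \ref{Lemma: Bures} in place of the matrix inequality used there. Define a second Hilbert norm by $|x|_*^2=\sum_j|\Pi_jx|^2/(K_j\beta_j)^2$. By Minkowski's inequality, $\big\||\xi_1|_*\big\|_\nu\leq\nu^2$ for $\nu\geq2$.

\emph{Embedding.} Choose a bounded measurable $\Phi$ such that $\Phi(y,\cdot)$ maps the standard normal law on $\R$ to $\kappa(y,\cdot)$ for $\pi$-almost every $y$ \cite[Lemma 3.22]{Kal}. Let $B^1,\dots,B^n$ be independent real Brownian motions on $[0,1]$, independent of $Y$. We first construct $G$ in the case $\xi_i=\Phi(Y_i,B^i_1)$. Then
$$ \xi_i=\int_0^1\phi^i_t\ud B^i_t,\qquad\phi^i_t=\phi(t,Y_i,B^i_t),\qquad\phi(t,y,x)=\partial_xE\,\Phi(y,x+B^1_{1-t}). $$
Consider the continuous, strictly increasing clock $t\mapsto\int_0^t(1+|\phi^i_{t'}|_*^2)\ud t'$. Let $\tau_i$ be its value at $t=1$, and let $t_i(u)$ be its inverse, with $t_i(u)=1$ for $u\geq\tau_i$. The time-changed process $Z^i_u=\int_0^{t_i(u)}\phi^i_t\ud B^i_t$ is a bounded continuous martingale with limit $\xi_i$. Its matrix quadratic variation has density $\theta^i_u(\theta^i_u)^\top$, where
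$$ \theta^i_u=\ind_{\{u<\tau_i\}}\,\frac{\phi^i_{t_i(u)}}{(1+|\phi^i_{t_i(u)}|_*^2)^{1/2}}. $$
Thus $\theta^i_u=\theta_u(Y_i,B^i)$ for a function $\theta_u$ not depending on $i$, and $|\Pi_j\theta_u|\leq K_j\beta_j$.

For a Hilbert space valued martingale and $\nu\geq2$, the $\nu$-norm of the square function is at most $\nu-1$ times that of the terminal value \cite{Bur}. Applied in the norm $|\cdot|_*$, this gives $\|\tau_1\|_{2\nu}\leq1+(4\nu)^6$ for $\nu\geq1$. Put $\delta(u)=P(\tau_1>u)$. By Markov's inequality,
\begin{equation}\label{Eq: tau}
\int_0^\infty\delta(u)^{1/\nu}\ud u\leq\int_0^\infty\min\{1,\|\tau_1\|_{2\nu}^2u^{-2}\}\ud u\leq C\nu^6.
\end{equation}

\emph{Concentration of the quadratic variation.} The variables $(Y_i,B^i)$ satisfy \eqref{Eq: V} with $2\varepsilon_j$ in place of $\varepsilon_j$. To see this, condition on $Y$: the conditional variances contribute at most $m_j/n\leq\varepsilon_j$, and the conditional means form an $m_j$-admissible family in $L^2(\pi)$. Let
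$$ Q_u=\frac1n\sum_i\theta^i_u(\theta^i_u)^\top,\qquad\Sigma_u=EQ_u. $$
Apply Lemma \ref{Lemma: Bures}, and use $\min\{x,y\}\leq x^{1-1/\nu}y^{1/\nu}$ and $\sum_{t\geq0}2^{-t/(2\nu)}\leq C\nu$. This yields
$$ \|\rho(Q_u,\Sigma_u)\|_2\leq C\sum_jK_j\beta_j\,\nu_j\,\gamma_j^{1-1/\nu_j}\delta(u)^{1/(2\nu_j)}. $$
By \eqref{Eq: tau} and Minkowski's inequality,
\begin{equation}\label{Eq: integrated}
\Big(\int_0^\infty E\rho(Q_u,\Sigma_u)^2\ud u\Big)^{1/2}\leq C\sum_jK_j\beta_j\,\nu_j^4\,\gamma_j^{1-1/\nu_j}.
\end{equation}

\emph{Coupling.} Given $Y$, the $Z^i$ are martingales in independent filtrations. So $Z=n^{-1/2}\sum_iZ^i$ is a continuous martingale with quadratic variation density $Q_u$, in a filtration in which $Y$ is known at time zero. On an extension of the space, $Z_\infty=\int_0^\infty Q_u^{1/2}\ud\tilde W_u$ for an $H$-valued Brownian motion $\tilde W$ of the extended filtration \cite[Theorem 3.4.2]{KS}. Let $O_u$ be a minimiser in \eqref{Eq: Bures}, chosen as a Borel function of $(Q_u,\Sigma_u)$, and set
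$$ G=\int_0^\infty\Sigma_u^{1/2}O_u\ud\tilde W_u. $$
By L\'evy's characterisation, $\int O_u\ud\tilde W_u$ is a Brownian motion of the same filtration, and is therefore independent of $Y$. Since $\Sigma_u$ is deterministic, $G$ is centred Gaussian and independent of $Y$, with covariance $\int_0^\infty\Sigma_u\ud u=E\xi_1\xi_1^\top$. By It\^o's isometry, $\|Z_\infty-G\|_2$ equals the left-hand side of \eqref{Eq: integrated}.

Only the joint law of $(Y,\sum_i\xi_i,G)$ matters. The transfer theorem \cite[Theorem 6.10]{Kal} therefore realises $G$ for the original variables, in the form stated.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: variance}]
Define $g_l^-(X_0)=E[g_l(Y_1)|X_0]$ and $g_l^+(X_h)=E[g_l(Y_1)|X_h]$. Both families are $m$-admissible in $L^2(\mu)$. Expanding in an orthonormal basis shows that $\sum_l\|Ag_l^\pm\|_{L^2(\mu)}^2\leq\|A\|_{HS}^2$ for any operator $A$ on $L^2(\mu)$.

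Let $\bar P_tf=P_tf-\mu(f)$, so that $\bar P_t=\bar P_{t/2}\bar P_{t/2}$. For $i\geq1$ and $t=ih$, the Markov property gives
$$ \sum_l\big|\Cov(g_l(Y_1),g_l(Y_{i+2}))\big|=\sum_l\big|\langle\bar P_{t/2}^*g_l^+,\bar P_{t/2}g_l^-\rangle_\mu\big|\leq\|\bar P_{t/2}\|_{HS}^2\lesssim t^{-d/2}e^{-ct}. $$
The last step uses \eqref{Eq: upper kernel} and \eqref{Eq: mixing}. At every lag, the sum over $l$ of the absolute covariances is also at most $m$. Therefore
$$ \sum_l\Var(\pi_n(g_l))\lesssim\frac mn+\frac1{nh}\int_0^\infty\min\{m,t^{-d/2}e^{-ct}\}\ud t. $$
Splitting the integral at $t=m^{-2/d}$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: bridge}]
For $0<t<h$, put $\tau=\min\{t,h-t\}$. It suffices to prove that
\begin{equation}\label{Eq: bridge pointwise}
\big\|E[\bar e_k(X_t)|X_0,X_h]\big\|_\nu\lesssim\nu^2\min\{1,(|k|^2\tau)^{-2}\}
\end{equation}
and to integrate over $t$. The bound by a constant is trivial. For the other bound, the Markov property and Jensen's inequality allow us to condition on $(X_{t-\tau},X_{t+\tau})$ instead. Given that this pair equals $(x,y)$, the density of $X_t$ is
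$$ \psi(z)=P_\tau(x,z)P_\tau(z,y)/P_{2\tau}(x,y). $$
The conditional expectation is $\int e_k(\psi-\mu)\ud z$, which is $O(|k|^{-4}\|\Delta^2(\psi-\mu)\|_{L^1})$.

If $\tau\geq1$, then \eqref{Eq: mixing} gives $\|\Delta^2(\psi-\mu)\|_{L^1}\lesssim e^{-c\tau}\lesssim\tau^{-2}$. If $\tau<1$, then $\|\Delta^2\mu\|_{L^1}\lesssim\tau^{-2}$, while Lemma \ref{Lemma: log derivative} below and the Leibniz rule give
$$ \|\Delta^2\psi\|_{L^1}\lesssim\tau^{-2}E\Big[\Big(1+\frac{|X_t-X_{t-\tau}|+|X_{t+\tau}-X_t|}{\sqrt\tau}\Big)^4\,\Big|\,X_{t-\tau},X_{t+\tau}\Big]. $$
By \eqref{Eq: upper kernel}, each increment has $4\nu$-norm $O(\sqrt{\nu\tau})$. The right-hand side thus has $\nu$-norm $O(\nu^2\tau^{-2})$, which proves \eqref{Eq: bridge pointwise}.
\end{proof}

\appendix

\section{A Heat Kernel Estimate}

Bounds on logarithmic derivatives of transition densities are well known; see \cite{Sheu}. For completeness we derive the version we need, for a general drift, from Hamilton's gradient estimate \cite{Ham}.

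\begin{lemma}\label{Lemma: log derivative}
For $0<t\leq1$ and $|\alpha|\leq4$,
$$ |\partial_x^\alpha P_t(x,y)|+|\partial_y^\alpha P_t(x,y)|\lesssim\Big(\frac1{\sqrt t}+\frac{|x-y|}t\Big)^{|\alpha|}P_t(x,y). $$
\end{lemma}

\begin{proof}
Fix $y$. The function $u(t,x)=P_t(x,y)$ is positive and solves $\partial_tu=Lu$. Put $V=\nabla u^\top a\nabla u/u$. The operator $L$ is the Laplacian of the metric $a^{-1}$ plus a smooth vector field. Since $\Td$ is compact, Bochner's formula gives $(\partial_t-L)V\leq KV$ for a constant $K\geq0$. Also $(\partial_t-L)(u\log(A/u))=V$ for every constant $A>0$.

Now fix $t\leq1$ and take $A=\sup_xu(t/2,x)\lesssim t^{-d/2}$. As a function of $(t',x)\in[t/2,t]\times\Td$,
$$ (t'-t/2)e^{-Kt'}V-u\log(A/u) $$
is a subsolution, and it is non-positive at $t'=t/2$. The maximum principle and \eqref{Eq: lower kernel} yield
\begin{equation}\label{Eq: Hamilton}
|\nabla\log u(t,x)|^2\lesssim\frac1t\log\frac A{u(t,x)}\lesssim\frac1t+\frac{|x-y|^2}{t^2}.
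\end{equation}

Fix $x$ as well, and let $r=\frac14(t^{-1/2}+|x-y|/t)^{-1}\leq\sqrt t/4$. For $t-r^2\leq t'\leq t$, the bound \eqref{Eq: Hamilton} at time $t'$ shows that $u(t',\cdot)$ varies by at most a constant factor on $B(x,r)$. By \eqref{Eq: lower kernel}, the diffusion started at $x$ lies in $B(x,r)$ at time $t-t'$ with probability at least $c$. Hence
$$ u(t,x)=E_x\,u(t',X_{t-t'})\gtrsim\sup_{B(x,r)}u(t',\cdot). $$
The interior estimates for parabolic equations \cite[Chapter 3]{Fri}, rescaled to $[t-r^2,t]\times B(x,r)$, now give $|\partial^\alpha_xu(t,x)|\lesssim r^{-|\alpha|}u(t,x)$.

For the derivatives in $y$, apply this result to $\hat P_t(y,x)=\mu(x)P_t(x,y)/\mu(y)$. This is the transition density of the time-reversed diffusion, which again has smooth periodic coefficients and the same matrix $a$.
\end{proof}

\end{document}
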